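\documentclass[a4paper]{article}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Lipschitz formulations without constraint of maximum cost problems\\
for control-affine systems with polyhedral controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the peak of a scalar output. For a control-affine system whose control set is a polytope of dimension $p$, we construct an explicit Mayer problem with the same optimal value and the same optimal trajectories. It has Lipschitz dynamics and cost, a compact control set, a fixed initial condition and no constraint. It uses $3p+5$ additional state variables, and requires no constraint qualification or regularity of multipliers. This linear growth is optimal among formulations whose additional variables depend on the system only through the output and its dynamics, and which are valid for all systems with given bounds: at least $p-3$ variables are needed for a simplex, and no finite number covers general nonlinear systems. For those systems, $3N+2$ variables give the value up to $O(2^{-N})$ with a fixed penalty weight. In the polyhedral case, the construction also removes a calm scalar state constraint.
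\end{abstract}

\section{Introduction}

Given a controlled system with a scalar output $y(\cdot)$, we are interested in the problem
\[
\inf_{u(\cdot)}\ \max_{t\in[0,T]} y(t).
\]
Its value function solves a variational inequality \cite{BarronIshii}, and state constrained problems can be reduced to it \cite{ABZ}. It has been solved explicitly for the SIR model under a budget \cite{MolinaRapaport,GoreacRapaport}. However, most of the theory and software of optimal control is designed for Mayer problems.

Molina, Rapaport and Ram\'irez \cite{MRR} therefore looked for equivalent Mayer problems in higher dimension. Each of their formulations gives up one property. Problems ${\cal P}_0$, ${\cal P}_1$ and ${\cal P}_2$ carry a state or mixed constraint, and ${\cal P}_3$ has a discontinuous dynamics. Problems ${\cal P}_3^\theta$ are Lipschitz and unconstrained, but are only approximations, like other smoothings of the maximum \cite{GWW}. The classical ways of removing a state constraint do not close this gap. Integral penalties are known to be exact under additional hypotheses, for instance on the integrability of the multiplier \cite{Dolgopolik}. Here the multiplier is a probability measure on the times of the peak, and it is often a Dirac mass. A squared slack variable \cite{JacobsonLele,TrelatMortari} needs an unbounded velocity whenever $y$ reaches its peak with a non-zero slope.

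The purpose of this work is to obtain all the properties at once, and to determine how many additional variables this takes. For bounded dynamics that are Lipschitz in the state, we prove the following.
\begin{enumerate}[label=\roman*.]
\item If the system is control-affine on a polytope of dimension $p$, the problem has the same value and optimal trajectories as a Lipschitz Mayer problem without constraint, with $3p+5$ additional variables (Theorem \ref{thm_main} and Corollary \ref{cor_main}). A calm scalar state constraint is removed in the same way (Corollary \ref{cor_state}).
\item For any system, the same construction with $3N+2$ variables and a weight independent of $N$ gives the value up to $O(2^{-N})$.
\item Consider formulations whose additional variables read only the output and its dynamics, and which serve all systems with given bounds. They need at least $p-3$ additional variables for control-affine systems on a simplex of dimension $p$. None of them is exact for all nonlinear systems, even with a scalar control (Theorem \ref{thm_lower}).
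\end{enumerate}

Unlike those of \cite{MRR}, our formulation does not compute the peak of each given control. It may underestimate a peak, but only when a rearrangement of the control in time removes the excess for less than the penalty paid. The idea behind this is the classical fact that multipliers have no atom at non-tangential junctions \cite{HSV,DmitrukSamylovskiy}. We also borrow from \cite{MRR} the variable that accumulates the rises of $y$ and the use of the rising sun lemma. Tangential contacts are handled by a squared slack, through an inequality of Glaeser's type \cite{Glaeser}. The lower bound uses changes of time in the manner of Dubovitskii and Milyutin \cite{DM}.

Section \ref{sec_hyp} states the hypotheses. Section \ref{sec_form} introduces the formulation and proves the equivalence. Section \ref{sec_dim} is concerned with the number of additional variables. Section \ref{sec_ill} returns to the two examples of \cite{MRR}, and Section \ref{sec_disc} compares the formulations.

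\section{Problem and hypotheses}\label{sec_hyp}

Let $\xi=(x,y)\in\Rset^n\times\Rset$ and $F=(f,g)$, and consider on $[0,T]$ the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=f(x,y,u)\\
\dot y=g(x,y,u)
\end{array}\right.
\qquad u\in U,\quad \xi(0)=\xi_0=(x_0,y_0).
\end{equation}
We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The following hypothesis is always in force.

\begin{assum}\label{A1}
$U$ is a compact subset of a Euclidean space. The map $F$ is continuous on $\Rset^{n+1}\times U$, bounded in norm by $M$, and $L$-Lipschitz with respect to $\xi$.
\end{assum}

A $C^1$ dynamics on $\Rset^{n+1}$ with linear growth reduces to this case: one multiplies $F$ by a cut-off function of $\xi$ equal to $1$ on a ball containing all trajectories. The problem is
\[
{\cal P}:\quad \bar y:=\inf_{u(\cdot)}\ \max_{t\in[0,T]}y(t).
\]
A {\em trajectory} is a solution of \eqref{sys} for a measurable control. A {\em relaxed trajectory} is a solution of $\dot\xi=\int_U F(\xi,u)\,\mathfrak p_t(du)$, $\xi(0)=\xi_0$, for a measurable family of probability measures $\mathfrak p_t$.

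We use two classical facts \cite{Vinter,Warga}. Every relaxed trajectory is a uniform limit of trajectories, so its peak is at least $\bar y$. If the sets $F(\xi,U)$ are convex, then relaxed trajectories are trajectories and form a compact set, so ${\cal P}$ has a solution.

The size of our formulation depends on how many orders of magnitude of the slope $g$ are needed at a given state. For an integer $j\neq0$, let $\epsilon_j=\pm1$ be its sign.

\begin{assum}\label{A2}
There exist $N\geq1$, $\kappa\geq1$, $\delta\geq0$ and $L$-Lipschitz functions $\sigma_1,\dots,\sigma_N:\Rset^{n+1}\to[0,+\infty)$ with the following property. Every vector $F(\xi,u)$ is a convex combination $\sum_{j=-N}^N\lambda_jF(\xi,u_j)$ with $u_j\in U$, in which the terms of positive weight satisfy
\begin{equation}\label{scales}
|g(\xi,u_0)|\leq\delta,\qquad
\sigma_{|j|}(\xi)\leq\epsilon_j\,g(\xi,u_j)\leq\kappa\,\sigma_{|j|}(\xi)\quad(j\neq0).
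\end{equation}
\end{assum}

\begin{prop}\label{prop_classes}
Assumption \ref{A2} holds in the following cases.
\begin{enumerate}[label=\roman*.]
\item $U=K\times U'$, where $K$ is a polytope of dimension $p\geq0$, $F$ is affine in the first component of the control and $g$ does not depend on the second one. Then $\delta=0$, $N=p+1$, and $\kappa$ depends only on $K$.
\item $U$ has $N$ elements. Then $\delta=0$ and $\kappa=1$.
\item The system and $N$ are arbitrary. Then $\delta=2^{-N}M$ and $\kappa=2$.
\end{enumerate}
\end{prop}

\begin{proof}
In case i, for $1\leq k\leq p+1$, set
\[
\sigma_k(\xi)=\min_S\ \max_{u\in S}|g(\xi,u)|,
\]
where $S$ runs over the sets of $k$ affinely independent vertices of $K$. These functions are $L$-Lipschitz. Let $\kappa$ be the largest $\ell^1$ norm of the barycentric coordinates of a vertex, taken with respect to any such set $S$ whose affine hull contains it.

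Fix $\xi$ and a vertex $u$. Let $k-1$ be the dimension of the affine hull of the vertices $u'$ such that $|g(\xi,u')|\leq|g(\xi,u)|$. Then $\sigma_k(\xi)\leq|g(\xi,u)|$. A set $S$ that realizes $\sigma_k(\xi)$ is therefore an affine basis of this hull, which gives $|g(\xi,u)|\leq\kappa\sigma_k(\xi)$. Give $u$ the index $k$, $-k$ or $0$ according to the sign of $g(\xi,u)$. Write a point of $K$ as a convex combination of vertices, and replace the vertices of equal index by their weighted mean. As $F$ is affine, this is the required combination.

In case ii, take $\sigma_k=|g(\cdot,u^k)|$, where $u^k$ is the $k$-th element of $U$. In case iii, take $\sigma_k=2^{-k}M$.
\end{proof}

Case i with $p=0$ covers every system in which the control does not appear in $\dot y$, whatever $U$ and $f$.

\section{Formulation without constraint}\label{sec_form}

Set
\begin{equation}\label{constants}
\nu=4\kappa+2LM,\qquad \theta_0=2\nu+16LMe^{LT}.
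\end{equation}
We add the $3N+2$ state variables $z$, $r$, $s_k$ ($1\leq k\leq N$) and $a_j$ ($1\leq|j|\leq N$). The controls are convex weights $\lambda_j$ and points $u_j\in U$ ($|j|\leq N$), together with the velocities $\rho_0,\rho_k,\alpha_j\in[-\nu,\nu]$ of $r$, $s_k$, $a_j$. We write $g_j=g(\xi,u_j)$ and, for $j\neq0$,
\[
A_j=s_{|j|}a_j,\qquad q_j=\rho_{|j|}a_j+s_{|j|}\alpha_j,\qquad
R_j=\max(|s_{|j|}|,|a_j|),\qquad
\pi_j=\tfrac12\big(|s_{|j|}|+|a_j|-|s_{|j|}+a_j|\big).
\]
Thus $q_j=\dot A_j$. Moreover $\pi_j=A_j^-/R_j$ when $A_j<0$, and $\pi_j=0$ otherwise. We also use, for $R\geq0$, the Lipschitz function
\[
E(\gamma,R)=\big(\min(\gamma,2\gamma-R)\big)^+.
\]
It is at most $\gamma^+$, equals $\gamma$ when $\gamma\geq R$, and vanishes when $\gamma\leq R/2$. For a weight $\theta\geq0$, the extended dynamics is
\begin{equation}\label{ext}
\left\{\begin{array}{l}
\displaystyle\dot\xi=\sum_{j}\lambda_jF(\xi,u_j),\qquad \dot r=\rho_0,\qquad \dot s_k=\rho_k,\qquad \dot a_j=\alpha_j,\\[4mm]
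\displaystyle\dot z=\Big(\sum_j\lambda_jg_j+2r\rho_0+\sum_{j\neq0}q_j\Big)^+
+\sum_{j\neq0}\Big(-\epsilon_jq_j-\lambda_jE(\epsilon_jg_j,R_j)\Big)^+
+\theta\sum_{j\neq0}\pi_j,
\end{array}\right.
\end{equation}
with the initial condition $\xi=\xi_0$, $z=y_0$, $r=0$, $a_j=0$, $s_k=\sigma_k(\xi_0)$. We consider the Mayer problem
\[
{\cal Q}_\theta:\quad \inf\ J_\theta,\qquad J_\theta:=z(T)+\sum_{j\neq0}A_j(T)^- .
\]
It has no constraint and its control set is compact. The variables stay in a bounded set, on which the dynamics and the cost are Lipschitz in the state. For given controls one has
\[
J_\theta=J_0+\theta\Pi,\qquad \Pi:=\sum_{j\neq0}\Pi_j,\qquad \Pi_j:=\int_0^T\pi_j\,dt.
\]

One may read \eqref{ext} as follows. The quantity $r^2+\sum A_j$ is a {\em stock} of height saved during descents of $y$. The first term of $\dot z$ charges every rise that is not taken from this stock. The second term charges a decrease of $A_j$, $j>0$, unless a steep enough ascent accompanies it. Likewise it charges an increase of $A_j$, $j<0$, unless a steep enough descent accompanies it. The last term charges the {\em debts} $A_j^-$ for as long as they last.

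We first fix a trajectory and show that its peak can be accounted for without any debt.

\begin{prop}\label{prop_lift}
Under Assumption \ref{A2}, every trajectory $\xi(\cdot)$ is the first component of a solution of \eqref{ext} such that $\Pi=0$ and $J_0\leq\max_ty(t)+\delta T$.
\end{prop}

\begin{proof}
The map that associates with $(\xi,u)$ the families $(\lambda_j,u_j)$ of Assumption \ref{A2} has a closed graph and non-empty compact values. It thus has a Borel selection, which gives measurable controls $\lambda_j(t)$, $u_j(t)$ that generate $\xi(\cdot)$ and satisfy \eqref{scales}. We take $s_k(t)=\sigma_k(\xi(t))$, which is $LM$-Lipschitz.

\smallskip
{\em Step 1: the total stock.} Let $\eta(t)=y(t)-\int_0^t\lambda_0g_0$ and
\[
w(t)=\min\Big(\max_{[0,t]}\eta,\ \max_{[t,T]}\eta\Big)-\eta(t).
\]
The function $w$ is Lipschitz and non-negative, with $w(0)=w(T)=0$. The function $\eta+w$ is non-decreasing up to a maximum point of $\eta$ and non-increasing afterwards. Hence
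\begin{equation}\label{unimodal}
\int_0^T(\dot\eta+\dot w)^+dt=\max\eta-y_0 .
\end{equation}
One has $\dot w=-\dot\eta$ a.e.\ on $\{w>0\}$, and $\dot w=0$ a.e.\ elsewhere. Therefore $\dot w^+\leq\sum_{i\geq1}\lambda_{-i}|g_{-i}|$ and $\dot w^-\leq\sum_{k\geq1}\lambda_kg_k$, where $\dot w^\pm=(\dot w)^\pm$.

For $0<h<\int_0^T\dot w^+=\int_0^T\dot w^-$, let $t_1\leq t_2$ be the first times at which $\int_0^t\dot w^+$ and $\int_0^t\dot w^-$ reach $h$. Attach to $h$ two labels $i,k\in\{1,\dots,N\}$, with probabilities proportional to $\lambda_{-i}|g_{-i}|(t_1)$ and $\lambda_kg_k(t_2)$. The Lebesgue measure $dh$ then yields a measure $m$ on quadruples $(t_1,i,t_2,k)$, which we call {\em units}. It satisfies $w(t)=m\{t_1\leq t<t_2\}$. Its marginals in $(t_1,i)$ and in $(t_2,k)$ have densities bounded respectively by
\begin{equation}\label{densities}
\lambda_{-i}|g_{-i}|\leq\kappa\lambda_{-i}s_i
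\qquad\mbox{and}\qquad
\lambda_kg_k\leq\kappa\lambda_ks_k .
\end{equation}

\smallskip
{\em Step 2: splitting the stock.} Let $c=1/(2\nu)$. For each unit put $\ell_1=c\,s_i(t_1)$ and $\ell_2=c\,s_k(t_2)$, which are positive $m$-a.e. We define non-negative functions $\varphi_1,\varphi_0,\varphi_2$, null outside $[t_1,t_2)$ and with sum $1$ on this interval, as follows.
\begin{itemize}
\item[-] If $t_2-t_1>\ell_1+\ell_2$ (a {\em long} unit), then $\varphi_1(t)=(1-(t-t_1)/\ell_1)^+$ and $\varphi_2(t)=(1-(t_2-t)/\ell_2)^+$.
\item[-] Otherwise, $\varphi_1=1$ if $\ell_1\geq\ell_2$, and $\varphi_2=1$ if $\ell_1<\ell_2$.
\end{itemize}
Let $A_{-i}(t)$ be the integral of $\varphi_1(t)$ over the units with first label $i$, and $A_k(t)$ that of $\varphi_2(t)$ over the units with second label $k$. Let $A_0(t)=\int\varphi_0(t)\,dm$. These functions are non-negative and their sum is $w$.

If $0\leq t-t_1\leq2\ell_1$, then $s_i(t_1)\leq2s_i(t)$, because $4cLM\leq1$. This applies to every unit with $\varphi_1(t)>0$, which thus has $t_1\in[t-4cs_i(t),t]$. From \eqref{densities} we get
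\[
A_{-i}\leq8c\kappa s_i^2\leq s_i^2 .
\]

A non-zero $\varphi_1$ jumps to $1$ at $t_1$. Then it either decreases at rate $1/\ell_1$ or jumps back to $0$ at $t_2$. So $A_{-i}$ is absolutely continuous, and its derivative at $t$ has three contributions.
\begin{itemize}
\item[-] The upward jumps add at most $\lambda_{-i}|g_{-i}|$.
\item[-] The decreasing parts come from units with $t_1\in[t-2cs_i(t),t]$. By \eqref{densities}, the $t_1$-marginal of $m/\ell_1$, all labels together, has density at most $\kappa/c$. These parts thus remove at most $2\kappa s_i(t)$.
\item[-] The downward jumps come from units with $s_k(t)\leq s_i(t_1)\leq2s_i(t)$. By \eqref{densities}, they remove at most $2\kappa s_i(t)$.
\end{itemize}
The same argument in reversed time applies to $A_k$. Hence, for all $j\neq0$,
\begin{equation}\label{boundsA}
0\leq A_j\leq s_{|j|}^2,\qquad |\dot A_j|\leq4\kappa s_{|j|},\qquad -\epsilon_j\dot A_j\leq\lambda_j|g_j| .
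\end{equation}
Put $a_j=A_j/s_{|j|}$, with $a_j=0$ where $s_{|j|}=0$. Then $0\leq a_j\leq s_{|j|}$, so $a_j$ is continuous. Where $s_{|j|}>0$ one has $|\dot a_j|\leq4\kappa+LM$. Thus $a_j$ is $\nu$-Lipschitz.

Next, $A_0$ is absolutely continuous with $\dot A_0=Q_1-Q_2$. Here $Q_1(t)$ is the mass, for the measure $m/\ell_1$, of the long units with $0\leq t-t_1<\ell_1$, and $Q_2$ is defined symmetrically. On these units $\varphi_0(t)=(t-t_1)/\ell_1$. Since the density of $t_1$ under $m/\ell_1$ is at most $\kappa/c$, we obtain
\[
A_0(t)\geq\frac\kappa c\int_0^{cQ_1(t)/\kappa}\tau\,d\tau=\frac{Q_1(t)^2}{4\kappa\nu},
\]
and likewise for $Q_2$. So $|\dot A_0|\leq2\sqrt{\kappa\nu A_0}$, and $r=\sqrt{A_0}$ is Lipschitz with constant $\sqrt{\kappa\nu}\leq\nu$.

\smallskip
{\em Step 3: the cost.} The functions $r$, $s_k$, $a_j$ have the prescribed initial values and admissible velocities. As $A_j\geq0$, we have $\Pi=0$ and $J_0=z(T)$. As $R_j=s_{|j|}$, condition \eqref{scales} gives $\lambda_jE(\epsilon_jg_j,R_j)=\lambda_j|g_j|$, so the second term of $\dot z$ vanishes by \eqref{boundsA}. Thus $\dot z=(\dot y+\dot w)^+$, and \eqref{unimodal} gives
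\[
z(T)\leq\max\eta+\int_0^T(\lambda_0g_0)^+dt\leq\max y+\int_0^T|\lambda_0g_0|\,dt\leq\max y+\delta T. \qedhere
\]
\end{proof}

We must now show that debts bring no advantage. This rests on two lemmas.

Let $\xi(\cdot)$ be a relaxed trajectory with control $\mathfrak p$. A {\em schedule} is a non-negative measure $\Gamma(dt',du,d\tau)$ on $[0,T]\times U\times[0,T]$ whose $(t',u)$-marginal is $\mathfrak p_{t'}(du)\,dt'$ and whose $\tau$-marginal has no atom. It gives the date $\tau$ to a piece of control used at time $t'$. We set
\[
\omega(\Gamma)=\int|t'-\tau|\,d\Gamma,\qquad
Y_\Gamma(t)=y_0+\int_{\{\tau\leq t\}}g(\xi(t'),u)\,d\Gamma .
\]

\begin{lem}\label{lem_rearr}
For every schedule, there exists a relaxed trajectory $\tilde\xi(\cdot)$ such that
\[
\max_t\tilde y(t)\leq\max_tY_\Gamma(t)+4LMe^{LT}\omega(\Gamma),\qquad
|\tilde\xi(T)-\xi(T)|\leq4LMe^{LT}\omega(\Gamma).
\]
Its control satisfies $\int_0^T\tilde{\mathfrak p}_t\,dt=\int_0^T\mathfrak p_t\,dt$.
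\end{lem}

\begin{proof}
We play the pieces in the order of their dates. The function $\Theta(t)=\Gamma\{\tau\leq t\}$ is continuous from $[0,T]$ onto itself, and the image of $\Gamma$ by $\Theta(\tau)$ is the Lebesgue measure. Disintegrate $\Gamma=\int_0^T\Gamma_t\,dt$ with respect to $t=\Theta(\tau)$. Let $\tilde{\mathfrak p}_t$ be the $u$-marginal of $\Gamma_t$, and $\tilde\xi$ the corresponding relaxed trajectory.

The sets $\{\tau\leq t\}$ and $\{\Theta(\tau)\leq t\}$ are nested, so their symmetric difference has measure $|\Theta(t)-t|$. This is at most the measure of the symmetric difference of $\{\tau\leq t\}$ and $\{t'\leq t\}$. Integrating in $t$ gives $\int|\Theta(\tau)-\tau|\,d\Gamma\leq\omega(\Gamma)$, and therefore
\[
\int|\Theta(\tau)-t'|\,d\Gamma\leq2\omega(\Gamma).
\]
Define
\[
\hat\xi(t)=\xi_0+\int_{\{\Theta(\tau)\leq t\}}F(\xi(t'),u)\,d\Gamma .
\]
Then $\hat\xi(T)=\xi(T)$ and $\hat y(\Theta(t))=Y_\Gamma(t)$. The vector $\xi(t)$ is given by the same formula on the set $\{t'\leq t\}$, so $\int_0^T|\hat\xi-\xi|\,dt\leq2M\omega(\Gamma)$. Consequently
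\[
\int_0^T\Big|\dot{\hat\xi}(t)-\int_UF(\hat\xi(t),u)\,\tilde{\mathfrak p}_t(du)\Big|\,dt
\leq LM\int|\Theta(\tau)-t'|\,d\Gamma+L\int_0^T|\hat\xi-\xi|\,dt\leq4LM\omega(\Gamma).
\]
Gronwall's lemma gives $\max_t|\tilde\xi-\hat\xi|\leq4LMe^{LT}\omega(\Gamma)$.
\end{proof}

The second lemma is a form of the rising sun lemma. It pairs the creation of a debt with its repayment.

\begin{lem}\label{lem_sun}
Let $D$ be Lipschitz on $[0,T]$ and $S=\{t'\in(0,T);\ \dot D(t')>0\}$. For $t'\in S$, let $\tau(t')$ be the first time after $t'$ at which $D$ returns to the value $D(t')$, or $+\infty$ if there is none. Then $\tau$ is injective on $\{\tau<+\infty\}$, and
\[
D(t)=\min_{[0,t]}D+\int_S\one_{\{t'<t<\tau(t')\}}\dot D(t')\,dt',\qquad t\in[0,T].
\]
\end{lem}

\begin{proof}
If $t'<t''<\tau(t')<+\infty$, then $D(t'')>D(t')=D(\tau(t'))$. This proves injectivity.

Fix $t$ and let $\underline D(t')=\min_{[t',t]}D$. This function is Lipschitz and non-decreasing, from $\min_{[0,t]}D$ to $D(t)$. Its derivative equals $\dot D$ a.e.\ on $\{\underline D=D\}$ and vanishes elsewhere. If $t'\in S$ and $t'<t<\tau(t')$, then $\underline D(t')=D(t')$. Conversely, if $\underline D$ has a positive derivative at $t'$, then $D>D(t')$ on $(t',t]$. So the integrand is a.e.\ the derivative of $\underline D$.
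\end{proof}

\begin{prop}\label{prop_repair}
For every solution of \eqref{ext}, there exists a relaxed trajectory $\tilde\xi(\cdot)$, given by Lemma \ref{lem_rearr}, such that
\[
\max_t\tilde y(t)\leq J_0+\theta_0\Pi,\qquad |\tilde\xi(T)-\xi(T)|\leq\theta_0\Pi .
\]
If $\Pi=0$, then $\max_ty(t)\leq J_0$.
\end{prop}

\begin{proof}
Let $D_j=A_j^-$ and $W=r^2+\sum_{j\neq0}A_j$. Put
\[
Z_0=y_0+\int_0^T(\dot y+\dot W)^+dt,\qquad
Z_j=D_j(T)+\int_0^T\big(-\epsilon_jq_j-\lambda_jE(\epsilon_jg_j,R_j)\big)^+dt\quad(j\neq0),
\]
so that $J_0=Z_0+\sum_{j\neq0}Z_j$. As $W(0)=0$, we have $y+W\leq Z_0$, and thus
\begin{equation}\label{ydebt}
y(t)\leq Z_0+\sum_{j\neq0}D_j(t).
\end{equation}
If $\Pi=0$, all the $D_j$ vanish, which proves the last assertion.

For $j>0$, apply Lemma \ref{lem_sun} to $D_j$, and let $S_j$ be the set where $\dot D_j>0$ and the return time $\tau_j$ is finite. By the lemma at $t=T$, the times with an infinite return time carry the mass $D_j(T)$. For $j<0$, apply the lemma in reversed time, with $S_j=\{\dot D_j<0\}$. The return time $\tau_j(t')<t'$ then always exists, because $D_j(0)=0$. In both cases, let $I_j(t')$ be the open interval with end points $t'$ and $\tau_j(t')$. We get
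\begin{equation}\label{layers}
D_j(t)-D_j(T)\leq\int_{S_j}\one_{\{t\in I_j(t')\}}|\dot D_j(t')|\,dt'\leq D_j(t).
\end{equation}
On $S_j$ one has $D_j>0$, hence $R_j>0$ and $|\dot D_j|=-\epsilon_jq_j$ a.e.

Divide the second inequality of \eqref{layers} by $R_j(t)$ where $D_j(t)>0$, and integrate. As $R_j$ is $\nu$-Lipschitz, $R_j(t)\leq2R_j(t')$ whenever $\nu|t-t'|\leq R_j(t')$. Therefore
\begin{equation}\label{interest}
\Pi_j\geq\frac12\int_{S_j}|\dot D_j(t')|\min\Big(\frac1\nu,\frac{|I_j(t')|}{R_j(t')}\Big)dt' .
\end{equation}
Let $S_j'=\{t'\in S_j;\ \nu|I_j(t')|\leq R_j(t')\}$. By \eqref{interest}, the integral of $|\dot D_j|$ over $S_j\setminus S_j'$ is at most $2\nu\Pi_j$. Define
\[
e_j=\min\big(|\dot D_j|,\ \lambda_jE(\epsilon_jg_j,R_j)\big)\ \mbox{ on }S_j',\qquad e_j=0\ \mbox{ elsewhere}.
\]
The first inequality of \eqref{layers} now gives
\begin{equation}\label{cover}
D_j(t)\leq\int\one_{\{t\in I_j(t')\}}e_j(t')\,dt'+Z_j+2\nu\Pi_j .
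\end{equation}

Where $e_j>0$, one has $\epsilon_jg_j>R_j/2$ and $e_j/|g_j|\leq\lambda_j$. We can thus define a schedule for $\mathfrak p_{t'}=\sum_j\lambda_j\delta_{u_j}$ as follows. For each $j\neq0$, the mass $(e_j/|g_j|)\,dt'$ of the control $u_j(t')$ receives the date $\tau_j(t')$. All the remaining mass keeps the date $t'$. In this way ascents are postponed and descents are brought forward. The $\tau$-marginal has no atom, since each $\tau_j$ is injective. By \eqref{interest},
\[
\omega(\Gamma)\leq\sum_{j\neq0}\int_{S_j'}2|\dot D_j|\frac{|I_j|}{R_j}\,dt'\leq4\Pi .
\]
By \eqref{ydebt} and \eqref{cover},
\[
Y_\Gamma(t)=y(t)-\sum_{j\neq0}\int\one_{\{t\in I_j(t')\}}e_j(t')\,dt'\leq J_0+2\nu\Pi .
\]
Lemma \ref{lem_rearr} and the definition \eqref{constants} of $\theta_0$ complete the proof.
\end{proof}

The two propositions give the equivalence.

\begin{thm}\label{thm_main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\theta>\theta_0$. Then
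\[
\bar y\leq\inf J_\theta\leq\bar y+\delta T .
\]
Suppose moreover that $\delta=0$. Then every optimal trajectory of ${\cal P}$ extends to an optimal solution of ${\cal Q}_\theta$, and the component $\xi(\cdot)$ of every optimal solution of ${\cal Q}_\theta$ is a relaxed trajectory with peak $\bar y$. If in addition the sets $F(\xi,U)$ are convex, both problems have solutions and their optimal trajectories $\xi(\cdot)$ are the same.
\end{thm}

\begin{proof}
By Proposition \ref{prop_repair}, every solution of \eqref{ext} satisfies
\[
J_\theta\geq\max_t\tilde y(t)+(\theta-\theta_0)\Pi\geq\bar y+(\theta-\theta_0)\Pi .
\]
Proposition \ref{prop_lift} gives the upper bound and, for $\delta=0$, the extension of optimal trajectories. If $J_\theta=\bar y$, then $\Pi=0$, and so $\max_ty(t)\leq J_0=\bar y$. The last assertion follows from the facts recalled in Section \ref{sec_hyp}.
\end{proof}

With Proposition \ref{prop_classes}, we obtain the following statement.

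\begin{cor}\label{cor_main}
Let Assumption \ref{A1} hold. For a control-affine system on a polytope of dimension $p$, problem ${\cal Q}_\theta$ with $3p+5$ additional variables and $\theta>\theta_0$ has the same value and optimal trajectories as ${\cal P}$. For an arbitrary system, any $N\geq1$ and any $\theta>16+4LM+16LMe^{LT}$, problem ${\cal Q}_\theta$ with $\sigma_k=2^{-k}M$, $\kappa=2$ and $3N+2$ additional variables satisfies
\[
\inf J_\theta-2^{-N}MT\leq\bar y\leq\inf J_\theta .
\]
\end{cor}

\begin{rem}
The equivalence does not hold control by control. Suppose that $y$ rises with slope $1$ and then falls with slope $-1$, and that $s_1=1$. Letting $a_1$ go down to $-\varepsilon$ at the corner and back gives $J_\theta=\max y-\varepsilon+\theta\varepsilon^2$. This is below the peak for small $\varepsilon$. Proposition \ref{prop_repair} then provides another control that does at least as well as this cost.
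\end{rem}

Proposition \ref{prop_repair} also controls the final state, so it applies to state constraints. Let $\phi$ be $L_\phi$-Lipschitz, and consider
\[
V(\beta)=\inf\{\phi(\xi(T));\ \xi(\cdot)\mbox{ trajectory with }y\leq\beta\mbox{ on }[0,T]\}.
\]
This problem is {\em calm} at $\beta$ if $V(\beta)$ is finite and, for some $\Lambda_0\geq0$, one has $V(\beta')\geq V(\beta)-\Lambda_0(\beta'-\beta)$ for all $\beta'\geq\beta$ (see \cite{Burke}). The function $V$ is non-increasing, and bounded where it is finite. Calmness thus holds wherever $V$ has a finite derivative, hence at almost every feasible level.

\begin{cor}\label{cor_state}
Let Assumptions \ref{A1} and \ref{A2} hold with $\delta=0$, let the sets $F(\xi,U)$ be convex, and let the problem be calm at $\beta$. For $\Lambda>\Lambda_0$ and $\theta>(L_\phi+\Lambda)\theta_0$, the problem without constraint
\[
\inf\ \phi(\xi(T))+\Lambda(J_0-\beta)^++\theta\Pi
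\]
has the value $V(\beta)$ and the same optimal trajectories as the constrained problem. With $\Pi$ as a state variable, it is a Lipschitz Mayer problem with $3N+3$ additional variables.
\end{cor}

\begin{proof}
By Proposition \ref{prop_lift}, a feasible trajectory has an extension of cost $\phi(\xi(T))$. By calmness, every trajectory satisfies
\[
\phi(\xi(T))+\Lambda(\max y-\beta)^+\geq V(\beta)+(\Lambda-\Lambda_0)(\max y-\beta)^+ .
\]
Applying this to the trajectory $\tilde\xi$ of Proposition \ref{prop_repair} shows that any cost is at least $V(\beta)+(\theta-(L_\phi+\Lambda)\theta_0)\Pi$. So the values agree, and an optimal solution has $\Pi=0$, hence $\max y\leq J_0$. The displayed inequality for $\xi$ itself then gives $\max y\leq\beta$ and $\phi(\xi(T))=V(\beta)$.
\end{proof}

\section{Number of additional variables}\label{sec_dim}

A lower bound must restrict what a formulation knows about the problem, since otherwise $\bar y$ itself could be written into the data. We let the additional variables read the time, the controls, the output $y$ and the whole function $g(\xi,\cdot)$ at the current state.

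Fix $U$ and $T$. A {\em Lipschitz formulation with $d$ additional variables} associates with $(F,\xi_0)$ the problem
\begin{equation}\label{general}
\inf_{v(\cdot)}\ \Phi\big(y(T),\zeta(T),g(\xi(T),\cdot)\big),\qquad
\left\{\begin{array}{ll}
\dot\xi=\int_UF(\xi,u)\,\mathfrak p_v(du), & \xi(0)=\xi_0,\\[1mm]
\dot\zeta=H\big(t,y,\zeta,g(\xi,\cdot),v\big), & \zeta(0)=\zeta_0\big(y_0,g(\xi_0,\cdot)\big)\in\Rset^d.
\end{array}\right.
\end{equation}
The control $v$ lies in a compact metric space, and $\mathfrak p_v$ is a probability measure on $U$ that depends continuously on $v$. The map $H$ is continuous and bounded. The maps $H$ and $\Phi$ are Lipschitz in $(t,y,\zeta)$, uniformly in their other arguments. None of these data depends on $(F,\xi_0)$.

The formulation is {\em exact} for $(F,\xi_0)$ if its value is $\bar y$ and every optimal trajectory of ${\cal P}$ extends to an optimal solution of \eqref{general}. For example, after truncation outside a bounded set, ${\cal Q}_\theta$ is a single formulation of this type that is exact for all control-affine systems on a given polytope with given bounds $M$ and $L$.

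\begin{thm}\label{thm_lower}
There exists an absolute constant $C_0$ such that the following holds for $T=3$ and $M=L=C_0$, the dimension $n$ being arbitrary.
\begin{enumerate}[label=\roman*.]
\item Let $U$ be a simplex of dimension $p$. A Lipschitz formulation that is exact for all smooth control-affine systems satisfying Assumption \ref{A1} has $d\geq p-3$.
\item Let $U$ be infinite. No Lipschitz formulation is exact for all smooth systems satisfying Assumption \ref{A1}.
\end{enumerate}
\end{thm}

\begin{proof}
Let $N\geq1$, and let $\vartheta_{-1},\vartheta_0,\dots,\vartheta_N$ be smooth non-negative functions on $U$ with sum $1$, each of which takes the value $1$ at some point $u^j$. We prove that exactness for the systems $F=\sum_j\vartheta_j(u)F_j(\xi)$ implies $d\geq N-2$. Barycentric coordinates with $N=p-1$ then give i, which is trivial for $p\leq3$. On an infinite set, $N$ is arbitrary, which gives ii.

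Put $\bar d=d+2$. Let $q>0$ be a small number, to be chosen later, with $5(\bar d+1)q\leq1$. Define the slopes and lengths
\[
\gamma_k=q^{N-k},\quad h_k=q\gamma_k^2,\quad \ell_k=qh_k\quad(1\leq k\leq N),\qquad \gamma_0=0,\quad\gamma_{-1}=-\gamma_1 .
\]
Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,+\infty)$.

\smallskip
{\em Step 1: a reference problem.} Consider, with all initial values equal to $0$,
\[
\dot x_1=1,\qquad \dot y=\chi(x_1)\sum_j\vartheta_j(u)\gamma_j,
\]
together with $N+2$ variables whose derivatives are the $\vartheta_j(u)$. We call {\em rest} an interval on which $u=u^0$.

We define controls $B_k$ by induction, $B_0$ being empty. A {\em cluster} of level $k$ is the succession of
\begin{itemize}
\item[-] a descent $u=u^{-1}$ of length $\ell_k$,
\item[-] an {\em ascent of level $k$}, where $u=u^k$, of length $\ell_k\gamma_1/\gamma_k$,
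\item[-] a rest of length $\ell_k$, a copy of $B_{k-1}$, and another rest of length $\ell_k$.
\end{itemize}
The control $B_k$ consists of $\bar d+1$ such clusters, separated by rests of length $2h_k$. As $h_{k-1}=q\ell_k$, an induction shows that a cluster has length at most $5\ell_k$, and that $B_k$ has length at most $(2\bar d+1)h_k\leq1$.

The reference control is $B_N$ followed by a rest. Its output satisfies $y\leq0=y_0$, so it is optimal, and $y=0$ on every rest. By exactness, it extends to a solution of \eqref{general} of cost $0$, with some control $v(\cdot)$. Because of the last $N+2$ state variables, the weights $\int\vartheta_j\,d\mathfrak p_{v(t)}$ are a.e.\ those of the reference control.

On $[0,1]$ the function $g(\xi(t),\cdot)$ does not vary. Hence $X=(t,y,\zeta)\in\Rset^{\bar d}$ solves there an equation $\dot X={\cal H}(X,v)$. The map ${\cal H}$ is bounded by a constant $C$ and is $C$-Lipschitz in $X$, where $C$ does not depend on $q$.

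\smallskip
{\em Step 2: an inequality imposed by exactness.} Let $\tau\in(0,1)$ be interior to a rest, and let $\mu\in(0,1/2]$ satisfy
\begin{equation}\label{admiss}
\mu|\dot y(t)|\leq|t-\tau|\quad\mbox{for a.e. }t\in[0,1].
\end{equation}
Let $\rho$ be bounded and measurable, set $e(t)=\int_0^t\rho\dot X$, and suppose that $e(1)=0$. Let $e_y$ be the $y$-component of $e$. We claim that
\begin{equation}\label{key}
\mu\,|e_y(\tau)|\leq C_1\int_0^1|e(t)|\,dt,
\end{equation}
where $C_1>0$ depends only on the formulation.

For small $\varepsilon>0$, the map $\tilde t(t)=t+\varepsilon\int_0^t\rho$ is a bi-Lipschitz bijection of $[0,1]$. Put $\tilde v(\tilde t(t))=v(t)$ on $[0,1]$, and $\tilde v=v$ on $[1,3]$. Let $\tilde X$ be the corresponding solution. The function $\Delta=\tilde X\circ\tilde t-X-\varepsilon e$ satisfies
\[
|\dot\Delta|=(1+\varepsilon\rho)\,|{\cal H}(\tilde X\circ\tilde t,v)-{\cal H}(X,v)|\leq2C\big(|\Delta|+\varepsilon|e|\big).
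\]
Gronwall's lemma, first on $[0,1]$ and then on $[1,3]$, shows that the cost of $\tilde v$ is at most $C_1\varepsilon\int_0^1|e|$. Moreover $\tilde y\circ\tilde t=y+\varepsilon e_y$. For small $\varepsilon$ we thus have $\tilde y(\tau)=\varepsilon e_y(\tau)$, and $\tilde y=0$ on $[1,3]$. By \eqref{admiss}, a slope $\gamma_j\neq0$ is used by $\tilde v$ only where $|t-\tau|\geq\mu|\gamma_j|/2$.

We now build a second problem, in which $\tilde v$ has the same cost and whose value is at least $\mu\tilde y(\tau)$. Choose smooth functions $c_j$ such that $|c_j|\leq\mu|\gamma_j|$ and
\[
c_j(t)\leq\mu\gamma_j\one_{\{t<\tau\}},\quad\mbox{with equality when }|t-\tau|\geq\mu|\gamma_j|/2 .
\]
One obtains them by rescaling a fixed smooth step, placed before $\tau$ if $\gamma_j>0$ and after $\tau$ if $\gamma_j<0$. Their derivatives are then bounded by an absolute constant. Fix smooth functions $\tilde\chi$ and $\psi$ with compact support, where $\tilde\chi$ is supported in $[2,3]$ with integral $1$, and $\psi(a)=a$ on $[-5,5]$. Consider
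\[
\dot x_1=1,\qquad
\dot x_2=-\sum_j\vartheta_j(u)\big(\chi(x_1)\gamma_j+2c_j(x_1)\big),\qquad
\dot y=\chi(x_1)\sum_j\vartheta_j(u)\gamma_j+\tilde\chi(x_1)\psi(x_2),
\]
with $x_1(0)=y(0)=0$ and $x_2(0)=2\mu\tilde y(\tau)$. This system and the reference one satisfy Assumption \ref{A1} with an absolute constant $C_0$.

For any relaxed control, $|x_2|\leq5$ and $x_2$ is constant on $[2,3]$, so $y(3)=y(2)+x_2(2)$. Write $w_j(t)=\int\vartheta_j\,d\mathfrak p_t$. Since $y(0)=0$ and $\mu\leq1/2$,
\[
\max_ty(t)\geq\mu y(\tau)+\tfrac12y(3)
=\mu\tilde y(\tau)+\int_0^2\sum_jw_j(t)\big(\mu\gamma_j\one_{\{t<\tau\}}-c_j(t)\big)\,dt\geq\mu\tilde y(\tau).
\]
For the control $\tilde v$, the integral vanishes and $y=\tilde y$ on $[0,2]$. This gives $y(3)=0$, and so $x_2=0$ on $[2,3]$. Along $\tilde v$, the output and the function $g(\xi(t),\cdot)$ are therefore the same in the two problems, and so is the cost. Exactness for the second problem gives $\mu\varepsilon e_y(\tau)\leq C_1\varepsilon\int_0^1|e|$. Replacing $\rho$ by $-\rho$ completes the proof of \eqref{key}.

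\smallskip
{\em Step 3: each level requires a new direction.} Set
\[
c=\frac1{10C_1(\bar d+1)(2\bar d+1)},\qquad A=(1+C/c)^N,
\]
and take $q$ so small that $Aq\leq1/2$ and $50C_1C(\bar d+1)(1+A)q\leq1$.

Call a family of at most $N$ vectors of norm at most $C$ {\em separated} if each one lies at distance at least $c$ from the span of the preceding ones. A vector of norm at most $C$ in the span of a separated family has coefficients of $\ell^1$ norm at most $A$. Indeed, the last coefficient is at most the norm divided by $c$, and removing its term multiplies the norm by at most $1+C/c$.

We show by induction on $k$ that every copy of $B_k$ in the reference control contains ascents of levels $1,\dots,k$ on which the mean values of $\dot X$ form a separated family. There is nothing to prove for $k=0$.

Take a copy of $B_k$. Its cluster number $i$ ($0\leq i\leq\bar d$) contains, by induction, such ascents $I_{i,1},\dots,I_{i,k-1}$. It also contains an ascent $I_{i,k}$ of level $k$. Let $m_{i,j}$ be the mean of $\dot X$ on $I_{i,j}$, whose $y$-component is $\gamma_j$. Suppose that none of the families $(m_{i,j})_{j\leq k}$ is separated. Orthogonal projection then gives
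\[
e^i=m_{i,k}-\sum_{j<k}b_{i,j}m_{i,j},\qquad |e^i|<c,\qquad\sum_{j<k}|b_{i,j}|\leq A,
\]
and $e^i_y\geq\gamma_k(1-Aq)\geq\gamma_k/2$. The $\bar d+1$ vectors $e^i$ are linearly dependent, so $\sum_i\beta_ie^i=0$ with $\max_i|\beta_i|=1$. Take
\[
\rho=\sum_i\beta_i\Big(\frac{\one_{I_{i,k}}}{|I_{i,k}|}-\sum_{j<k}b_{i,j}\frac{\one_{I_{i,j}}}{|I_{i,j}|}\Big).
\]
The associated function $e$ vanishes outside the copy of $B_k$. Its norm is at most $(\bar d+1)c$ between the clusters, and at most $(\bar d+1)c+(1+A)C$ on them. Hence
\[
C_1\int_0^1|e|\,dt\leq C_1(\bar d+1)\big((2\bar d+1)c+5q(1+A)C\big)h_k\leq h_k/5 .
\]

On the other hand, $e_y$ varies by at least $\gamma_k/2$ across some cluster. So $|e_y(\tau)|\geq\gamma_k/4$ at the midpoint $\tau$ of one of the rests that separate the clusters. Condition \eqref{admiss} holds with $\mu=q\gamma_k$. Indeed, slopes of modulus at most $\gamma_k$ occur at distance at least $h_k=\mu\gamma_k$ from $\tau$ unless they are zero, and a slope $\gamma_j$ with $j>k$ occurs at distance at least $\ell_j\geq\mu\gamma_j$. Then \eqref{key} gives $h_k/4\leq h_k/5$, a contradiction. This completes the induction.

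For $k=N$ we obtain $N$ linearly independent vectors in $\Rset^{d+2}$, so $d\geq N-2$.
\end{proof}

For control-affine systems on a simplex of dimension $p$, with the bounds of Theorem \ref{thm_lower}, the least number of additional variables thus lies between $p-3$ and $3p+5$.

\section{Illustrations}\label{sec_ill}

\subsection{An example with isolated peaks}

The first example of \cite{MRR} is
\[
\dot x=1,\qquad\dot y=(1-x)(2-x)(4-x)(1+u/2),\qquad u\in[-1,1],\quad x_0=y_0=0,\quad T=5 .
\]
The control that minimizes $\dot y$ at each time is optimal. Its output $y^\star$ reaches $\bar y>0$ at finitely many times.

The usual penalized cost $z+\theta\int_0^T(y-z)^+dt$, with a free constant $z$, is not exact for any $\theta$, because $\int_0^T(y^\star-z)^+dt=o(\bar y-z)$ as $z\uparrow\bar y$. Problem ${\cal P}_3^\theta$ of \cite{MRR} is not exact either. It allows $\dot z=g^+\,(1-e^{-\theta(y^\star-z)^+})\leq M\theta(\bar y-z)^+$ with $z(0)=0$, so its value is at most $\bar y(1-e^{-M\theta T})$.

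In contrast, after a cut-off, Assumption \ref{A2} holds with $N=1$, $\kappa=3$, $\delta=0$ and $\sigma_1=|g(\cdot,-1)|$. Problem ${\cal Q}_\theta$ is thus exact for $\theta>\theta_0$, with five additional variables.

\subsection{The SIR model with a budget}

The second example of \cite{MRR} is the minimization of $\max_tI(t)$ for
\[
\dot S=-(1-u)\beta SI,\qquad\dot I=(1-u)\beta SI-\gamma I,\qquad u\in[0,u_{max}],\qquad\int_0^Tu\,dt\leq Q .
\]
Here $p=1$, so ${\cal Q}_\theta$ has eight additional variables, and the control of the model is $u=\sum_j\lambda_ju_j$. The rearrangement of Lemma \ref{lem_rearr} preserves $\int_0^Tu\,dt$ exactly. The proof of Theorem \ref{thm_main} therefore applies unchanged when the budget is imposed in both problems.

The budget can be removed as well. Multiplying a control that exceeds it by $Q/\int_0^Tu\,dt$ changes this control, in $L^1$, by the amount of the excess. By Gronwall's lemma, the peak then changes by at most a constant $\Lambda_0$ times the excess. For $\theta>\theta_0$ and $\Lambda>\Lambda_0$, minimizing
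\[
J_\theta+\Lambda\Big(\int_0^Tu\,dt-Q\Big)^+
\]
without any constraint thus gives exactly the optimal value and the optimal trajectories of the epidemic problem.

\section{Discussion and conclusions}\label{sec_disc}

For control-affine systems with polyhedral controls, peak minimization is equivalent to a Lipschitz Mayer problem without constraint. The nonsmooth maximum principle applies to this problem without any measure multiplier, and its Hamilton--Jacobi--Bellman equation has neither obstacle nor boundary. The price is a number of variables that grows linearly with the number of controls, and this growth cannot be avoided within the class \eqref{general}. Table \ref{tab} compares ${\cal Q}_\theta$ with the formulations of \cite{MRR}.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
Formulation & ${\cal P}_0$ & ${\cal P}_1$, ${\cal P}_2$ & ${\cal P}_3$ & ${\cal P}_3^\theta$ & ${\cal Q}_\theta$\\
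\hline\hline
exact & yes & yes & yes & no & yes\\
fixed initial condition & no & yes & yes & yes & yes\\
without constraint & no & no & yes & yes & yes\\
Lipschitz dynamics & yes & yes & no & yes & yes\\
additional variables & $1$ & $1$ & $1$ & $1$ & $3p+5$
\end{tabular}
\caption{The formulations for a control-affine system on a polytope of dimension $p$}\label{tab}
\end{center}
\end{table}

The results concern global minima. The data of ${\cal Q}_\theta$ are not differentiable, and we have not studied its local minima or its numerical performance. Two further questions remain open. The first is the maximum of several outputs, since a rearrangement that lowers one output may raise another. The second is whether bounds on second derivatives, or a strongly convex control set, can replace Assumption \ref{A2} with $\delta=0$.

\end{document}
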